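# The Sample Size of Penalized Euclidean Distance Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized Euclidean distance regression penalizes the geometric mean of the $\ell_1$ and $\ell_2$ norms of the coefficients. It is shown that the number of observations it needs is itself a geometric mean. With $s$ relevant predictors among $p$ independent Gaussian ones, exact recovery has a sharp threshold at $n=\kappa\sqrt{sp}$, where $\kappa\approx1.559$ is explicit, and no design can lower the constant below $\sqrt{\pi/2}\approx1.253$. The penalty is not convex and the transition is discontinuous. Below the threshold the true vector is still a strict local minimizer, but the global minimizer is asymptotically a soft-thresholded marginal regression that retains about $35.5\%$ of all predictors. With noise and coefficients of equal size, the limiting error under the best tuning is found in closed form. The results cover every weighted geometric mean of the two norms.

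**Keywords:** Euclidean distance; Exact recovery; Geometric mean; Non-convex penalty; Phase transition; Sparsity.

## 1. Introduction

Regression with many more predictors than observations is usually made feasible by a penalty. Well known examples are the Lasso (Tibshirani, 1996), the Elastic Net (Zou and Hastie, 2005), which gives similar coefficients to similar predictors, and the Square Root Lasso (Belloni et al., 2011), which can be tuned without knowing the noise level. To combine the last two features, Vasiliu, Dey and Dryden (2014) proposed Penalized Euclidean Distance (PED) regression, whose penalty is $(\|\beta\|_1\|\beta\|_2)^{1/2}$.

To recover a vector with $s\ll p$ non-zero entries from noiseless Gaussian observations, the $\ell_1$ norm needs about $2s\log(p/s)$ observations (Donoho and Tanner, 2009), and the $\ell_2$ norm needs $p$. We ask how many their geometric mean needs.

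The recovery theorem of Vasiliu et al. (2014, Theorem 2) does not settle this. Its restricted eigenvalues are minima over a set containing all sufficiently small non-zero vectors, so they vanish when $p>n$. The phase transition theory of Amelunxen et al. (2014) requires a convex penalty, which this one is not. For non-convex penalties, Gordon's (1988) theorem gives sufficient sample sizes in terms of Gaussian widths (Oymak et al., 2018), but no general converse.

The closest results that we know concern minimum norm interpolation. Koehler et al. (2021) bound the norm and the risk of interpolants for a general norm. Donhauser et al. (2022) find error rates for $\ell_r$ norms with $1<r<2$, and Zhang and Louis (2025) locate, up to constants, a crossover for these norms between regimes dominated by the null and by the signal coordinates. Such norms do not recover sparse vectors exactly. We take from this literature the idea of comparing the signal with a dense interpolant whose cost is determined by a Gaussian width.

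We find the exact threshold for the geometric mean, allowing correlated predictors, and identify the estimate on both sides of it. We then give lower bounds for all designs, and compute the error in the presence of noise.

## 2. Penalized Euclidean distance

### 2.1. Notation

The model is $Y=X\beta^*+\sigma\epsilon$, where $X$ is an $n\times p$ matrix with columns $X_j$ and $\epsilon$ is an independent standard normal vector. We write $\|\cdot\|$ for the Euclidean norm. A vector is *$s$-sparse* if it has at most $s$ non-zero entries, and is a *sign vector* if its entries lie in $\{-1,0,1\}$.

Functions of a scalar act on vectors entrywise. Let $\eta_\tau(x)=\operatorname{sgn}(x)(|x|-\tau)_+$ denote soft thresholding, let $Z$ be standard normal, and put
$$m_1(\tau)=E|\eta_\tau(Z)|,\qquad m_2(\tau)=E\eta_\tau(Z)^2,\qquad q(\tau)=\Pr(|Z|>\tau).$$
Integration by parts gives $q=E\{Z\eta_\tau(Z)\}=m_2+\tau m_1$.

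### 2.2. The objective function

Fix $0<\gamma<1$ and define
$$N(b)=\|b\|_1^{\gamma}\|b\|^{1-\gamma},\qquad L(b)=\|Y-Xb\|+\lambda N(b),\quad\lambda>0 .$$
An estimate $\hat\beta(\lambda)$ is any global minimizer of $L$. The original method has $\gamma=1/2$. The noiseless version of the problem is
$$\text{minimize } N(b)\quad\text{subject to}\quad Xb=X\beta. \tag{1}$$
We say that $X$ *recovers* $\beta$ if $\beta$ is the only solution of (1). A vector $\beta$ that does not solve (1) cannot equal $\hat\beta(\lambda)$ for any $Y$ or $\lambda$, because another vector has the same fit and a smaller penalty.

### 2.3. Gaussian designs

All limits are taken as $p\to\infty$.

**Assumption G.** The rows of $\sqrt n\,X$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[1/C_0,C_0]$. Moreover $s\ge1$, $s\log(ep/s)=o(n)$ and $n=o(p)$.

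The columns then have length close to one. The autoregressive correlations $\Sigma_{jk}=\rho^{|j-k|}$ simulated by Vasiliu et al. (2014) are allowed. We write $\|b\|_\Sigma^2=b^T\Sigma b$.

## 3. Theoretical Results

### 3.1. The geometric mean penalty

Lemma 1 of Vasiliu et al. (2014) asserts that the penalty is a norm. This holds only in low dimensions.

**Proposition 1.** *The function $N$ is convex on $\mathbb R^p$ if and only if $\gamma(p-1)\le1$. In particular, the PED penalty is a norm if and only if $p\le3$.*

For example, take $\gamma=1/2$, $b=(1,0,\dots,0)$ and $b'=(0,0.01,\dots,0.01)$ in $\mathbb R^{101}$. Then $N(b+b')>1.41$, whereas $N(b)+N(b')<1.32$.

Our results are expressed through the quantities
$$\kappa=\max_{\tau\ge0}\frac{q(\tau)^2}{m_1(\tau)^{2\gamma}\,m_2(\tau)^{1-\gamma}},\qquad \lambda_0=\Big(\frac{\kappa\,p^{1-\gamma}}{n}\Big)^{1/2}. \tag{2}$$

**Lemma 1.** *The maximum in (2) is attained at the unique root $\tau_*$ of $\gamma m_2(\tau)=(1-\gamma)\tau m_1(\tau)$. The function $\omega(t)=\inf_{\tau\ge0}\{\tau t+m_2(\tau)^{1/2}\}$ satisfies*
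$$\omega(t)\le\sqrt\kappa\,t^\gamma\quad(t>0),\qquad \omega(t)\le t\{1+2\sqrt{\log(1/t)}\}\quad(0<t\le1).$$

Put $q_*=q(\tau_*)$. For $\gamma=1/2$ we have $\tau_*\approx0.925$, $q_*\approx0.355$ and $\kappa=\tau_*\sqrt{8q_*}\approx1.559$.

### 3.2. Exact recovery

For $\beta\neq0$ and $Y=X\beta$, define a critical sample size and a marginal regression estimate by
$$n_*(\beta)=\kappa\,p^{1-\gamma}\frac{N(\beta)^2}{\beta^T\Sigma\beta},\qquad \tilde\beta=\frac{n}{p\,q_*}\;\eta_{\tau_*\|Y\|/\sqrt n}\big(X^TY\big).$$

**Theorem 1.** (Sharp threshold) *Under Assumption G, fix $0<\delta<1$. With probability tending to one, the following hold simultaneously for all non-zero $s$-sparse $\beta$.*

*(i) The only $b$ with $Xb=X\beta$, $N(b)\le N(\beta)$ and $\|b\|\ge\delta\|\beta\|$ is $b=\beta$.*

*(ii) If $n\ge(1+\delta)n_*(\beta)$, then $X$ recovers $\beta$.*

*(iii) If $n\le(1-\delta)n_*(\beta)$, then every solution $\hat\beta$ of (1) satisfies*
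$$\|\hat\beta\|\le\delta\|\beta\|,\qquad \|\hat\beta-\tilde\beta\|\le\delta\|\tilde\beta\|,\qquad \Big|\frac{\#\{j:\hat\beta_j\ne0\}}{p}-q_*\Big|\le\delta .$$

For the original penalty and $\Sigma=I$, the threshold is
$$n_*(\beta)=\kappa\sqrt p\;\|\beta\|_1/\|\beta\|.$$
This is $\kappa$ times the geometric mean of $p$ and the numerical sparsity $\|\beta\|_1^2/\|\beta\|^2$ (Lopes, 2013). Its largest value over $s$-sparse vectors is $\kappa\sqrt{sp}$, and even one relevant predictor requires about $1.559\sqrt p$ observations. Correlation enters only through $\beta^T\Sigma\beta$, so positively correlated predictors with coefficients of the same sign lower the threshold.

By part (i), $\beta$ is a strict local minimizer on both sides of the threshold, so no local optimality condition detects the transition. Recovery fails because a distant, dense vector becomes cheaper. That vector is asymptotically obtained by thresholding the marginal correlations, the statistics used in Sure Independence Screening (Fan and Lv, 2008). The proportion $q_*$ of predictors it retains depends on neither the signal nor $\Sigma$.

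### 3.3. Arbitrary designs

The next result makes no assumption on $X$.

**Theorem 2.** *(i) For any $n\times p$ matrix $X$ and $1\le s\le p$, among the sign vectors $\beta$ with exactly $s$ non-zero entries, the proportion that solve (1) is at most $n/(s^\gamma p^{1-\gamma})$.*

*(ii) If $s\to\infty$, $s=o(p)$ and $X$ recovers every $s$-sparse sign vector, then*
$$n\ge(1-o(1))\,(\pi/2)^\gamma s^\gamma p^{1-\gamma}.$$

**Corollary 1.** *Let $n(s,p)$ be the least $n$ for which some $n\times p$ matrix recovers every $s$-sparse vector. If $s\to\infty$ and $s=o(p)$, then*
$$(\pi/2)^\gamma-o(1)\le\frac{n(s,p)}{s^\gamma p^{1-\gamma}}\le\kappa+o(1).$$

Thus the weights in the geometric mean of the norms reappear in the sample size. For $\gamma=1/2$, a Gaussian design needs asymptotically less than $25\%$ more observations than the best design.

Convexifying the penalty does not remove the lower bound. By Hölder's inequality, $N$ dominates the $\ell_{2/(1+\gamma)}$ norm, with equality at sign vectors. The convex envelope of $N$ therefore agrees with $N$ at sign vectors and is nowhere larger, so Theorem 2 holds for it too.

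We have not determined the optimal constant in Corollary 1. However, the Gaussian constant cannot be improved by an incoherent tight frame.

**Theorem 3.** *Let $s\to\infty$, $s=o(n)$ and $n=o(p)$. Suppose that $X$ is deterministic with unit columns, $XX^T=(p/n)I$ and $\max_{j\ne k}|X_j^TX_k|=o(\sqrt{s/n})$. Let $\beta$ have independent entries, equal to each of $\pm1$ with probability $s/(2p)$ and to $0$ otherwise. If $n\le(1-\delta)\kappa s^\gamma p^{1-\gamma}$ for a fixed $\delta>0$, then the probability that $\beta$ solves (1) tends to zero.*

### 3.4. Estimation with noise

We now let $\lambda$ be chosen with knowledge of both the data and $\beta^*$. The estimate is scale equivariant, so we normalize $E\|Y\|^2=1$. The number $R^2$ below is then the proportion of variance explained by the true model.

**Theorem 4.** (Best possible tuning) *Let $X$ have independent $\mathcal N(0,1/n)$ entries, with $s=o(p)$ and*
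$$n/(\kappa s^\gamma p^{1-\gamma})\to a^2,\qquad 0<a<\infty.$$
*Let $\beta^*$ have $s$ non-zero entries of equal magnitude, with $\|\beta^*\|=R$ and $n\sigma^2=1-R^2$ for a fixed $0<R<1$. Then, in probability,*
$$\inf\frac{\|\hat\beta(\lambda)-\beta^*\|}{\|\beta^*\|}\longrightarrow
\begin{cases}1,& aR\le1,\\[4pt] \dfrac{1-R^2}{R(a-R)},& aR>1,\end{cases}$$
*where the infimum is over all $\lambda>0$ and all minimizers of $L$. If $aR>1$, the relative error at $\lambda=\lambda_0$ tends in probability to*
$$\frac1R\Big(\frac{1-R^2}{a^2-1}\Big)^{1/2}<1 .$$

In this regime, PED regression can improve on the zero estimate precisely when $nR^2$ exceeds $\kappa\sqrt{sp}$ in the limit. The Square Root Lasso has vanishing relative error as soon as $s\log p=o(n)$ (Belloni et al., 2011).

For $\gamma=1/2$ and large $a$, the smallest squared error in Theorem 4 is approximately
$$\kappa(1-R^2)\,\sigma^2\sqrt{sp}.$$
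Up to a constant, this is the geometric mean of $\sigma^2s$ and $\sigma^2p$, the risks of least squares in an orthonormal design with and without knowledge of the support.

## 4. Remarks on Numerical Implementation

For $\gamma=1/2$, the value $\lambda_0\approx1.249\,p^{1/4}/\sqrt n$ involves neither $\sigma$ nor $s$. In the setting of Theorem 4, it improves on the zero estimate whenever any choice of $\lambda$ does. The value in Lemma 4 of Vasiliu et al. (2014) is larger by a factor of order $\sqrt{\log p}$. For that value, $\lambda N(\hat\beta)\le\|Y\|$ and inequality (6) below give $\hat\beta^T\beta^*\to0$, so the estimate is asymptotically no better than zero.

Our thresholds concern global minimizers. Vasiliu et al. (2014) use a Quasi-Newton method followed by thresholding and refitting. Such a method may stop at a local minimizer, and Theorem 1 shows that a local minimizer can be much more accurate than the global one. We make no claim about that combined procedure or its finite sample performance.

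## Appendix A: Proofs

*Proof.* (Proposition 1.) Take $b$ in the open positive orthant and a direction $h=yb+h_\perp$ with $h_\perp\perp b$. Differentiating twice gives
$$\frac{1}{N(b)}\frac{d^2}{dt^2}N(b+th)\Big|_{t=0}=(1-\gamma)\Big\{\frac{\|h_\perp\|^2}{\|b\|^2}-\gamma\frac{(\mathbf 1^Th_\perp)^2}{\|b\|_1^2}\Big\}.$$
The component of $\mathbf 1$ orthogonal to $b$ has squared length $p-\|b\|_1^2/\|b\|^2$. Hence the Hessian is positive semi-definite if and only if $\gamma(p\|b\|^2/\|b\|_1^2-1)\le1$. The supremum of $\|b\|/\|b\|_1$ is one, so $N$ is convex on the orthant if and only if $\gamma(p-1)\le1$. Since $N$ is continuous and is a non-decreasing function of each $|b_j|$, convexity on the orthant implies convexity on $\mathbb R^p$. ∎

*Proof.* (Lemma 1.) With $\phi$ the normal density, $m_i(\tau)=2\int_0^\infty x^i\phi(x+\tau)\,dx$. Thus $m_2/m_1$ is the mean of the density proportional to $xe^{-\tau x-x^2/2}$ on $(0,\infty)$. This mean decreases in $\tau$, so $\gamma m_2-(1-\gamma)\tau m_1$ has exactly one root, at which it changes from positive to negative.

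We have $m_1'=-q$, $m_2'=-2m_1$ and $q'=-m_1-\tau q$. The logarithmic derivative of the ratio in (2) is therefore
$$2\{\gamma m_2-(1-\gamma)\tau m_1\}\,\frac{qm_2-m_1^2}{qm_1m_2}.$$
The last factor is positive by the Cauchy–Schwarz inequality, which proves the first claim.

The continuous function $t(\tau)=m_1/\sqrt{m_2}\le\sqrt q$ takes every value in $(0,t(0)]$. At $t=t(\tau)$ we have $\omega(t)\le q/\sqrt{m_2}\le\sqrt\kappa\,t^\gamma$, by (2). For $t>t(0)$ we use $\omega(t)\le1\le\sqrt\kappa\,t(0)^\gamma$. Finally, $m_2(\tau)\le e^{-\tau^2/2}$, and the choice $\tau^2=4\log(1/t)$ gives the last bound. ∎

For the Gaussian results we use the following inequalities (Gordon, 1985, 1988). Let $\Gamma$ be an $n\times p$ standard normal matrix. Let $T\subset\mathbb R^p$ be compact, with radius $\rho=\max_T\|x\|$ and width $w(T)=E\max_Tg^Tx$, where $g$ is standard normal. Then
$$E\max_T\|\Gamma x\|\le\rho\sqrt n+w(T),\qquad E\min_T\|\Gamma x\|\ge\sqrt{n-1}-w(T), \tag{3}$$
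the second holding when $T$ consists of unit vectors. Both extrema are $\rho$-Lipschitz in $\Gamma$. By Gaussian concentration, a $\rho$-Lipschitz function of a standard normal vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\rho^2)}$.

**Lemma 2.** *Under Assumption G there are events, with probability tending to one, such that the following hold along every sequence or subsequence of matrices from these events, for arbitrary sequences of vectors. Here $u$ is a unit vector and $v(u)=\sqrt nX^Tu$.*

*(P1) If $\|b\|_1=O(\sqrt s\|b\|)$, then $\|Xb\|=(1+o(1))\|b\|_\Sigma$.*

*(P2) If $\|b\|\to0$ and $\lambda_0N(b)=O(1)$, then $\|Xb\|\le\lambda_0N(b)+o(1)$. If also $\|b\|_1=o(\sqrt p\|b\|)$, then $\|Xb\|\to0$.*

*(P3) The empirical distribution of the entries of $v(u)$ tends to $\mathcal N(0,1)$, weakly and in second moment.*

*(P4) If $\tau\to\tau_*$, then $\big\|\sqrt n\,X\eta_\tau(v(u))/(pq_*)-u\big\|\to0$.*

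*(P5) Every $y\in\mathbb R^n$ equals $Xb$ for some $b$ with $\lambda_0N(b)=(1+o(1))\|y\|$.*

Properties (P1) and (P3) are of a standard kind; for the latter compare Bickel et al. (2018).

*Proof.* For (P1)–(P3) we prove bounds that hold with probability tending to one for fixed $K,\delta,\zeta$. The required events are obtained by letting $K,1/\delta,1/\zeta$ range over the positive integers and intersecting a slowly growing number of the resulting events.

Since $\|v-\eta_\tau(v)\|_\infty\le\tau$, all vectors $v,b$ satisfy
$$v^Tb\le\tau\|b\|_1+\|\eta_\tau(v)\|\,\|b\|. \tag{4}$$
For $g\sim\mathcal N(0,\Sigma)$, let $W(r)=\max\{g^Tb:\|b\|\le1,\ \|b\|_1\le r\}$. The entries of $g$ are standard normal, so (4) gives
$$EW(r)\le\sqrt p\;\omega(r/\sqrt p). \tag{5}$$

For (P1), take $T=\{\Sigma^{1/2}b:\|b\|_\Sigma=1,\ \|b\|_1\le K\sqrt s\|b\|\}$. By (5) and Lemma 1,
$$w(T)\le\sqrt{C_0}\,EW(K\sqrt s)=O\big(\sqrt{s\log(ep/s)}\big)=o(\sqrt n).$$
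The claim follows from (3) and concentration.

For (P2), let
$$B=\{b:\lambda_0N(b)\le1,\ \|b\|\le\delta,\ \|b\|_1\le\zeta\sqrt p\|b\|\},\qquad c(\zeta)=\sup_{0<t\le2\zeta}\frac{\omega(t)}{\sqrt\kappa\,t^\gamma}.$$
By Lemma 1, $c(\zeta)\le1$ and $c(\zeta)\to0$ as $\zeta\to0$. For non-zero $b\in B$, round $\|b\|_1/\|b\|$ up to the nearest of the points $r_i=p^{i/(2p)}$, $0\le i\le p$. Successive points have ratio $1+o(1)$, so $r_i\le2\zeta\sqrt p$ and
$$g^Tb\le\|b\|W(r_i)\le(1+o(1))\frac{W(r_i)}{\lambda_0r_i^\gamma}.$$
For these $i$, the variable $W(r_i)/r_i^\gamma$ has mean at most $c(\zeta)\lambda_0\sqrt n$, by (5). It is also a $\sqrt{C_0}$-Lipschitz function of a standard normal vector. Maximizing over $i$ therefore adds only $O(\sqrt{\log p})=o(\lambda_0\sqrt n)$ to the mean. Hence $w(\Sigma^{1/2}B)\le(c(\zeta)+o(1))\sqrt n$, and by (3), with probability tending to one,
$$\max_B\|Xb\|\le c(\zeta)+2\sqrt{C_0}\,\delta .$$
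Apply this to $b/\{\lambda_0N(b)+\delta'\}$ for a fixed $\delta'>0$, and let $\delta$ and then $\delta'$ tend to zero. Taking $\zeta=1$ gives the first assertion, and letting $\zeta\to0$ gives the second.

For (P3), let $d(v)$ be the quadratic Wasserstein distance between the empirical distribution of $v$ and $\mathcal N(0,1)$. For fixed $u$ we have $v(u)\sim\mathcal N(0,\Sigma)$. The empirical mean of any Lipschitz function, and the empirical second moment, then have variance $O(1/p)$, so $d(v(u))\to0$ in probability. As $d$ is $p^{-1/2}$-Lipschitz, concentration gives $\Pr\{d(v(u))>\delta\}\le e^{-c\delta^2p}$ for large $p$, with $c>0$ depending only on $C_0$. Take a union bound over a $\delta$-net of the unit sphere with at most $(3/\delta)^n=e^{o(p)}$ points. By (3), the operator norm of $\sqrt nX$ is $O(\sqrt p)$ with probability tending to one, and so $\sup_ud(v(u))=O(\delta)$.

For (P4), put $w=\eta_\tau(v(u))$. By (P3), $\sqrt n\,u^TXw=v(u)^Tw=p(q_*+o(1))$. For any unit vector $u'$, (4) and (P3) give
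$$\sqrt n\,u'^TXw\le p\{\tau_*m_1(\tau_*)+m_2(\tau_*)+o(1)\}=p(q_*+o(1)).$$
Thus $\sqrt nXw/(pq_*)$ has length at most $1+o(1)$, and its inner product with $u$ is $1+o(1)$.

For (P5), assume $\|y\|=1$ and let $b_0=\sqrt n\,\eta_{\tau_*}(v(y))/(pq_*)$. By (P4), $\|y-Xb_0\|\to0$. By (P3), all $n$ singular values of $X$ are $(1+o(1))\sqrt{p/n}$. Hence $y=Xb$ for some $b$ with $\|b-b_0\|=o(\sqrt{n/p})$, and so $\|b-b_0\|_1=o(\sqrt n)$. It follows that
$$\|b\|_1\sim\sqrt n\,\frac{m_1(\tau_*)}{q_*},\qquad \|b\|\sim\sqrt{\frac np}\,\frac{m_2(\tau_*)^{1/2}}{q_*},$$
which gives $N(b)\sim1/\lambda_0$. ∎

If a conclusion of Theorem 1 or 4 failed with probability not tending to zero, it would fail along a subsequence of matrices from these events. We may therefore argue deterministically, passing to further subsequences when convenient.

*Proof.* (Theorem 1.) Normalize $\|\beta\|_\Sigma=1$. Then $\|Y\|\to1$ by (P1), and $\lambda_0N(\beta)=\{n_*(\beta)/n\}^{1/2}$.

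(i) Let $h=b-\beta$. The ratio $\|\beta\|/\|b\|$ is at most $1/\delta$, and also at most $1+\|h\|/(\delta\|\beta\|)$. So, for a constant $C$ depending only on $\gamma$ and $\delta$, the inequality $N(b)\le N(\beta)$ gives
$$\|b\|_1\le\|\beta\|_1\Big(\frac{\|\beta\|}{\|b\|}\Big)^{(1-\gamma)/\gamma}\le\|\beta\|_1\Big(1+C\frac{\|h\|}{\|\beta\|}\Big)\le\|\beta\|_1+C\sqrt s\|h\|.$$
Splitting $h$ on and off the support of $\beta$ gives $\|b\|_1\ge\|\beta\|_1+\|h\|_1-2\sqrt s\|h\|$. Hence $\|h\|_1\le(C+2)\sqrt s\|h\|$. Since $Xh=0$, (P1) forces $h=0$ for large $p$.

(ii) Suppose that $b\ne\beta$, $Xb=Y$ and $N(b)\le N(\beta)$. Part (i) holds for every fixed $\delta$, so $\|b\|\to0$. Then (P2) gives $\|Y\|\le(1+\delta)^{-1/2}+o(1)$, a contradiction.

(iii) By (P5), $\lambda_0N(\hat\beta)\le1+o(1)$, whereas $\lambda_0N(\beta)\ge(1-\delta)^{-1/2}$. Thus $\hat\beta\neq\beta$, and $\|\hat\beta\|\to0$ by part (i).

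For any $b$ with $Xb=Y$, the weighted arithmetic–geometric mean inequality gives
$$\frac{2}{1+\gamma}\Big\{\gamma\frac{\|b\|_1}{\|\hat\beta\|_1}+\frac{1-\gamma}{2}\frac{\|b\|^2}{\|\hat\beta\|^2}\Big\}\ge\Big\{\frac{N(b)}{N(\hat\beta)}\Big\}^{2/(1+\gamma)}\ge1,$$
with equality at $b=\hat\beta$. So $\hat\beta$ also minimizes the convex function $\theta\|b\|_1+\|b\|^2/2$ subject to $Xb=Y$, where $\theta=\gamma\|\hat\beta\|^2/\{(1-\gamma)\|\hat\beta\|_1\}$. The Lagrange conditions give $\hat\beta=\eta_\theta(X^Tw)$ for some $w\ne0$. After rescaling, there are $c>0$, $\tau>0$ and a unit vector $u$ with
$$\hat\beta=c\,\eta_\tau(v(u)),\qquad(1-\gamma)\,\tau\,\|\eta_\tau(v(u))\|_1=\gamma\,\|\eta_\tau(v(u))\|^2 .$$

If $\tau\to\infty$ along a subsequence, then $\hat\beta$ has $o(p)$ non-zero entries by (P3), so $\|\hat\beta\|_1=o(\sqrt p\|\hat\beta\|)$. By (P2) this implies $\|Y\|\to0$, which is false. Hence $\tau$ is bounded. By (P3), each of its limit points solves the equation in Lemma 1, so $\tau\to\tau_*$ and the proportion of non-zero entries tends to $q_*$.

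Since $X\hat\beta=Y$, property (P4) now shows that $\|u-Y/\|Y\|\|\to0$ and $c\sim\sqrt n\|Y\|/(pq_*)$. By (P3), $\|v(u)-v(Y/\|Y\|)\|=o(\sqrt p)$, while $\|\eta_\tau(v(u))\|$ has order $\sqrt p$. Soft thresholding is Lipschitz in both its argument and its threshold, so $\|\hat\beta-\tilde\beta\|=o(\|\tilde\beta\|)$. ∎

*Proof.* (Theorem 2.) We use a trace argument of the kind familiar from the theory of widths (Pinkus, 1985). Let $P$ be the orthogonal projection onto the row space of $X$, so that $XP\beta=X\beta$ and $\operatorname{tr}P\le n$.

(i) If $\beta$ solves (1), then $s^{1+\gamma}=N(\beta)^2\le N(P\beta)^2\le p^\gamma\|P\beta\|^2$. For a uniformly chosen sign vector with $s$ non-zero entries, $E\|P\beta\|^2\le sn/p$. The claim follows from Markov's inequality.

(ii) Let the $\beta_j$ be independent, equal to each of $\pm1$ with probability $\xi/2$ and to $0$ otherwise, where $\xi=(s-s^{2/3})/p$. With probability tending to one, $\beta$ has between $s-2s^{2/3}$ and $s$ non-zero entries and is therefore recovered. Hence $EN(P\beta)\ge(1-o(1))s^{(1+\gamma)/2}$.

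For $0\le y\le2\xi<1$ we have $1-y\ge e^{-y/(1-2\xi)}$. Since $\sum_jP_{kj}^2=P_{kk}$, this gives
$$E\cos\{t(P\beta)_k\}=\prod_j\{1-\xi(1-\cos tP_{kj})\}\ge\exp\Big\{-\frac{t^2\xi P_{kk}}{2(1-2\xi)}\Big\}.$$
The right side is a normal characteristic function. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ therefore yields
$$E|(P\beta)_k|\le\Big\{\frac{2\xi P_{kk}}{\pi(1-2\xi)}\Big\}^{1/2}.$$
Summing over $k$ gives $E\|P\beta\|_1\le(1+o(1))\sqrt{2sn/\pi}$. Also $E\|P\beta\|\le\sqrt{sn/p}$. By Hölder's inequality,
$$\{EN(P\beta)\}^2\le(1+o(1))(2/\pi)^\gamma\,sn\,p^{\gamma-1}.$$
Comparison with the lower bound on $EN(P\beta)$ completes the proof. ∎

*Proof.* (Corollary 1.) The lower bound is Theorem 2(ii). For the upper bound, take $\Sigma=I$ and $n=\lceil(1+\delta)\kappa s^\gamma p^{1-\gamma}\rceil$. Assumption G holds because $s=o(p)$. Every non-zero $s$-sparse $\beta$ has $n_*(\beta)\le\kappa s^\gamma p^{1-\gamma}$, so Theorem 1(ii) applies. ∎

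*Proof.* (Theorem 3.) Let $G=X^TX$, with columns $G_j$. Then $P=(n/p)G$ is the projection onto the row space, $G^2=(p/n)G$ and $\|G_j\|^2=p/n$. Put $z=\sqrt{n/s}\,G\beta$, so that $Ez_kz_l=G_{kl}$.

In the sum defining $z_k$, the term $\sqrt{n/s}\,\beta_k$ has variance $n/p\to0$, and all other terms are uniformly $o(1)$. By Lindeberg's theorem, $(z_k,z_l)$ tends in distribution to a pair of independent standard normal variables, uniformly over $k\ne l$. Since $Ez_k^2=1$, the variables $z_k^2$ are uniformly integrable. Truncation and Chebyshev's inequality show that $p^{-1}\sum_kF(z_k)\to EF(Z)$ in probability for every continuous $F$ of at most quadratic growth.

By smoothing and rescaling $\eta_{\tau_*}$, choose an odd function $f$ with $f'$ and $f''$ bounded such that
$$E\{Zf(Z)\}=1,\qquad \{E|f(Z)|\}^{2\gamma}\{Ef(Z)^2\}^{1-\gamma}\le(1+\delta)/\kappa .$$
Let $h(x)=f(x)-x$, so that $Eh'(Z)=0$. We claim that $E\|Ph(z)\|^2=o(p)$.

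Let $z^j$ be the value of $z$ when $\beta_j$ is set to zero. As $Ph(z)$ has mean zero, the Efron–Stein inequality gives
$$E\|Ph(z)\|^2\le\sum_jE\|P\{h(z)-h(z^j)\}\|^2 .$$
Write $\circ$ for the entrywise product. By Taylor's theorem,
$$h(z)-h(z^j)=\beta_j\sqrt{n/s}\,\{h'(z^j)\circ G_j+d\},$$
where $d_j=O(1)$ and, uniformly over $k\neq j$, $d_k=O(\sqrt{n/s}\,G_{kj}^2)=o(|G_{kj}|)$. Thus $\|d\|^2=o(p/n)$. The vector $z^j$ is independent of $\beta_j$, and it equals $z$ except on an event of probability $s/p\to0$. Therefore
$$E\|Ph(z)\|^2\le\frac{2n}{p}\sum_jE\|P\{h'(z)\circ G_j\}\|^2+o(p)=\frac{2n}{p}\sum_{k,l}G_{kl}^2\,E\{h'(z_k)h'(z_l)\}+o(p).$$
The diagonal terms contribute $O(n)$. The other expectations tend uniformly to $\{Eh'(Z)\}^2=0$, and $\sum_{k,l}G_{kl}^2=p^2/n$. This proves the claim.

Now set $b=(\sqrt{sn}/p)\{f(z)-Ph(z)\}$. Then $Pb=(\sqrt{sn}/p)z=P\beta$, so $Xb=X\beta$. By the claim, $Ph(z)$ is negligible relative to $f(z)$ in both norms. Hence, with probability tending to one,
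$$N(b)^2\le(1+\delta+o(1))\,sn\,p^{\gamma-1}/\kappa\le(1-\delta^2+o(1))\,s^{1+\gamma}.$$
Since $N(\beta)^2/s^{1+\gamma}\to1$ in probability, the result follows. ∎

*Proof.* (Theorem 4.) Put $\nu=\sqrt{1-R^2}$ and $X_0=\epsilon/\sqrt n$, so that $Y=X\beta^*+\nu X_0$. Lemma 2 applies both to $X$ and to the augmented matrix $(X,X_0)$. In particular $\|Y\|\to1$. Note also that $\lambda_0s^{\gamma/2}\to1/a$.

Write any vector as $b=x\beta^*+b_\perp$ with $b_\perp\perp\beta^*$. Then $\|b\|\ge|x|R$ and $\|b\|_1\ge|b^T\beta^*|/\|\beta^*\|_\infty=|x|R\sqrt s$. Hence
$$N(b)\ge|x|Rs^{\gamma/2}, \tag{6}$$
with equality if $b_\perp=0$.

Suppose that $N(b)=O(s^{\gamma/2})$ and that $\|b\|$ is bounded away from zero. Then $\|b\|_1=O(\sqrt s\|b\|)$, and (P1), applied to $b$ and to $(\beta^*-b,\nu)$, gives
$$\|Xb\|\sim\|b\|,\qquad\|Y-Xb\|^2\sim\nu^2+R^2(1-x)^2+\|b_\perp\|^2 . \tag{7}$$

*Lower bound.* Let $\lambda>0$ vary arbitrarily, and suppose that minimizers $b$ of $L$ have relative error tending to some $d<1$. Then $\|b\|$ is bounded above and away from zero. Along a subsequence, $x\to x_0$ with $|1-x_0|\le d$, so $x_0>0$.

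Comparison with the interpolant of $Y$ supplied by (P5) gives
$$L(b)\le(1+o(1))\lambda/\lambda_0. \tag{8}$$
In particular $N(b)=O(s^{\gamma/2})$, so (7) holds and the residual $e=Y-Xb$ is non-zero. The function $t\mapsto L(tb)$ is stationary at $t=1$. This gives $\lambda N(b)=e^TXb/\|e\|$, and hence $L(b)=e^TY/\|e\|$. Both inner products are therefore positive, and eliminating $\lambda$ from (8) yields
$$\lambda_0N(b)\,e^TY\le(1+o(1))\,e^TXb . \tag{9}$$
By (7) and polarization,
$$e^TY=1-xR^2+o(1),\qquad e^TXb=x(1-x)R^2-\|b_\perp\|^2+o(1).$$
Substituting these and (6) into (9), and dividing by $x_0R/a$, gives $1-x_0R^2\le aR(1-x_0)$. Equivalently,
$$1-R^2\le(1-x_0)\,R\,(a-R).$$
Positivity of $e^TXb$ implies $x_0\le1$. It follows that $a>R$ and $d\ge1-x_0\ge(1-R^2)/\{R(a-R)\}$. Since $d<1$, this also forces $aR>1$, and the lower bound is proved in both cases.

*Upper bound.* Zero minimizes $L$ when $\lambda$ is large, which settles the case $aR\le1$. Suppose that $aR>1$. We can then fix $t$ with
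$$\nu/(a-R)<t<R/\nu. \tag{10}$$
Choose $\lambda$ so that $\lambda s^{\gamma/2}\to\ell:=t/\sqrt{1+t^2}$. The function
$$F(x,w)=\{\nu^2+R^2(1-x)^2+w^2\}^{1/2}+\ell R|x|$$
is strictly convex and coercive. Its minimum is attained at $x_t=1-\nu t/R>0$, $w=0$, and equals $D=\ell(R+\nu/t)$. We have $D<F(0,0)=1$, and $D<\ell a$ by (10).

Comparison with $x_t\beta^*$ shows that every minimizer $b$ has $L(b)\le D+o(1)$, and hence $N(b)=O(s^{\gamma/2})$. If $\|b\|\to0$ along a subsequence, then (P2) gives
$$L(b)\ge\{1-\lambda_0N(b)\}_++\ell a\,\lambda_0N(b)-o(1)\ge\min(1,\ell a)-o(1),$$
a contradiction. So (7) applies, and together with (6) it gives $F(x,\|b_\perp\|)\le D+o(1)$. Thus $x\to x_t$ and $\|b_\perp\|\to0$, and the relative error tends to $\nu t/R$. Letting $t$ decrease to $\nu/(a-R)$ matches the lower bound.

Finally, $\lambda=\lambda_0$ corresponds to $\ell=1/a$ and $t=(a^2-1)^{-1/2}$. This value satisfies (10), because $aR>1$ and $(a-R)^2-\nu^2(a^2-1)=(aR-1)^2>0$. ∎
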